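# THE WORST-CASE RATE OF A QUASI-NEWTON MULTIPLIER METHOD WITH EXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Glad's quasi-Newton multiplier method, with the Newton formula for the multipliers and exact line searches, is examined near a nondegenerate solution of a smooth problem with $n$ variables and $m$ equality constraints, $1\le m<n$. Let the initial Hessian error be at most $\delta\le 1/100$ in a scaled trace norm. For every such problem, the worst relative error after $k$ iterations lies between $(\delta/25k)^k$ and $(3\delta/k)^k$. This holds for DFP, BFGS and their convex combinations. Each individual local run has error $(o(1)/k)^k$. For DFP, examples in three variables show that the $o(1)$ cannot be replaced by any prescribed null sequence. On a two-variable quadratic program which unit steps solve in three iterations, exact line searches almost never terminate.

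## TABLE OF CONTENTS

1. Introduction
2. Discussion of the local rate of convergence
3. Discussion of individual runs
4. Conclusions
5. References
6. Appendix

## 1. INTRODUCTION

The problem considered is

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\qquad x\in\mathbb R^n,\quad g(x)\in\mathbb R^m .$$

Its augmented Lagrangian is $F(x,u)=f(x)+u^Tg(x)+\frac c2|g(x)|^2$.

Glad (1975) studied methods in which every quasi-Newton step on $F(\cdot,u)$ is preceded by a new choice of $u$. His algorithm A1 takes the step length from a line search on $F$, and its special case A2 takes unit steps. He proved that A2 converges superlinearly when $u$ is given by the Newton formula, his formula (II). Related theory is found in Han (1977), Tapia (1977), Glad (1979), Boggs, Tolle and Wang (1982), and Fontecilla, Steihaug and Tapia (1987). These results do not determine how fast the superlinear convergence is.

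More is known without constraints. Rodomanov and Nesterov (2021, 2022) and Jin and Mokhtari (2023) bound the error of the classical methods by expressions of the form $(C/k)^{k/2}$. Jin, Jiang and Mokhtari (2026) obtain the corresponding bound $(C/k)^k$ for the function values of BFGS with exact line searches. In a fixed dimension, however, exact line searches are eventually far faster than this. They give termination on quadratics (Fletcher and Powell (1963)) and $n$-step quadratic convergence (Burmeister (1973)), so the R-order is at least $2^{1/n}$. The examples of Yuan (1984), Liu, Li and Wen (2026) and Xu and Hu (2026) restrict the progress made in one or a few steps, and leave this doubly exponential decay intact. The constrained examples of Byrd (1985) and Yuan (1985) also concern single steps, for methods using a projected Hessian.

One might therefore hope to strengthen Glad's theorem to finite termination on quadratic programs, and to an R-order above one, by making the line search exact. It is shown here that one linear constraint is enough to rule out both, and the true rate is determined. The cause is not the Maratos effect, since the step lengths tend to one. Their small deviations from one keep the iterates infeasible, and the search directions can then follow a narrow six-cycle in which the matrix improves very slowly.

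Section 2 contains an upper bound of the form $(C/k)^k$ for the error itself, and a matching lower bound for every problem with $1\le m<n$ that satisfies the standard local assumptions. Section 3 treats individual runs. To my knowledge neither bound was known for this method.

## 2. DISCUSSION OF THE LOCAL RATE OF CONVERGENCE

### 2.1 The problem and the algorithm.

Let $A(x)$ be the Jacobian of $g$, and let $\nabla F$ be the gradient with respect to $x$. The constant $c$ is fixed. The assumptions are those of Glad's local analysis.

(i) $f$ and $g$ are $C^2$ near $\bar x$, with $g(\bar x)=0$ and $\nabla F(\bar x,\bar u)=0$.

(ii) $A(\bar x)$ has rank $m$.

(iii) $G=F_{xx}(\bar x,\bar u)$ is positive definite. Under the second order sufficient condition this holds for large $c$.

(iv) $\|F_{xx}(x,u)-G\|=O(|x-\bar x|+|u-\bar u|)$ near $(\bar x,\bar u)$.

A *start* is a pair $(x_0,B_0)$ with $B_0$ symmetric and positive definite. With $A$, $g$ and $\nabla f$ evaluated at $x_k$, an iteration is

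$$u_{k+1}=(AB_k^{-1}A^T)^{-1}(g-AB_k^{-1}\nabla f)-cg,$$

$$d_k=-B_k^{-1}\nabla F(x_k,u_{k+1}),\qquad x_{k+1}=x_k+a_kd_k,$$

$$B_{k+1}=\Big(I-\frac{ys^T}{y^Ts}\Big)B_k\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}-\beta\,(s^TB_ks)\,ww^T,$$

where

$$s=x_{k+1}-x_k,\quad y=\nabla F(x_{k+1},u_{k+1})-\nabla F(x_k,u_{k+1}),\quad w=\frac{y}{y^Ts}-\frac{B_ks}{s^TB_ks}.$$

The parameter $\beta\in[0,1]$ is fixed. The value $0$ gives the DFP formula, which Glad uses, and $1$ gives BFGS. The choice of $u_{k+1}$ is equivalent to $Ad_k+g=0$.

A *unit step* has $a_k=1$. In an *exact line search*, $a_k$ is the first positive local minimizer of $F(x_k+ad_k,u_{k+1})$. If $d_k=0$ the run stops, and all later iterates are taken to equal $x_k$.

The algorithm is invariant under affine changes of variables. In this section coordinates are therefore chosen so that

$$\bar x=0,\qquad G=I .$$

Put $E_k=B_k-I$ and $r_k=|x_{k+1}|/|x_k|$, with $r_k=0$ after termination. The spectral norm is $\|\cdot\|$. The trace norm $\|\cdot\|_1$ of a symmetric matrix is the sum of the moduli of its eigenvalues. In the original coordinates, $|x_k|$ thus stands for $|G^{1/2}(x_k-\bar x)|$, and $\|E_0\|_1$ for $\|G^{-1/2}B_0G^{-1/2}-I\|_1$. Finally, $\Pi$ is the orthogonal projection onto $T=\ker A(0)$.

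**Lemma 1.**
Assume (i)–(iv). If $\|E\|\le1/10$ and $\sigma=|x|>0$ is small enough, the iteration from $(x,I+E)$ is well defined and $d\ne0$. Put

$$\hat d=d/|d|,\qquad \rho=\hat d^TE\hat d,\qquad P=I-\hat d\hat d^T .$$

Let $\iota=0$ for a unit step and $\iota=1$ for an exact line search. Then, uniformly in $E$,

$$x=-d-\Pi Ed+O(\sigma^2),\tag{1}$$

$$x_+=-\Pi Ed+\iota\rho d+O(\sigma^2),\tag{2}$$

$$E_+=PEP-\frac{\beta}{1+\rho}\,PE\hat d\hat d^TEP+O(\sigma).\tag{3}$$

If $f$ is quadratic and $g$ is affine, these equations hold without remainders, for all $x\neq0$ and all positive definite $I+E$.

**Proof.**
Let $v=u_+-\bar u$. The pair $(d,v)$ solves

$$(I+E)d+A(x)^Tv=-\nabla F(x,\bar u),\qquad A(x)d=-g(x).$$

This system has a uniformly bounded inverse, so $d$ and $v$ are $O(\sigma)$. Hence

$$x+d+Ed+A(0)^Tv=O(\sigma^2),\qquad A(0)(x+d)=O(\sigma^2).$$

Projecting the first equation onto $T$ and using the second gives (1).

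For $0\le a\le2$ one has $F_{xx}(x+ad,u_+)=I+O(\sigma)$. The line search function is thus strictly convex on this interval, and its derivative at $0$ is $-(1+\rho)|d|^2$. The exact step is therefore $a=1+\rho+O(\sigma)$, which gives (2).

Also $y=s+O(\sigma|s|)$. The matrix update is smooth near $y=s$ and homogeneous of degree zero in $(s,y)$, and substituting $y=s$ gives the main part of (3). For a quadratic program all the expansions are exact. ∎

Equations (1)–(3) without remainders will be called the *model iteration*. With exact line searches it multiplies the component of $x$ normal to $T$ by $-\rho$. A unit step makes that component zero.

### 2.2 An upper bound.

The next proof uses bounded deterioration (Broyden, Dennis and Moré (1973)), together with a trace potential and the inequality of the means, as in Rodomanov and Nesterov (2022). The exponent is $k$ rather than $k/2$ because the ratios $r_k$ themselves are summed, and not their squares.

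**Theorem 1.**
Assume (i)–(iv), and let $0<\delta\le1/100$. There is an $\varepsilon>0$ with the following property. If $|x_0|\le\varepsilon$, $\|E_0\|_1\le\delta$, and each iteration uses either a unit step or an exact line search, then

$$\sum_{k\ge0}r_k\le3\delta .$$

Consequently

$$|x_k|\le\Big(\frac{3\delta}{k}\Big)^k|x_0|\quad(k\ge1),\qquad k\,|x_k|^{1/k}\to0 .$$

The unconstrained case, where $\Pi=I$, is included.

**Proof.**
Write $\sigma_k=|x_k|$ and $|z|_M=(z^TMz)^{1/2}$. If $-M\preceq E\preceq M$, then $E=M^{1/2}KM^{1/2}$ with $\|K\|\le1$, so

$$|z^TEz'|\le|z|_M|z'|_M .\tag{4}$$

Let $C\sigma$ bound the remainder in (3). Define

$$M_0=(E_0^2)^{1/2},\qquad \mu_k=\hat d_k^TM_k\hat d_k,\qquad M_{k+1}=(1+2\mu_k)P_kM_kP_k+C\sigma_kI .$$

For small $\varepsilon$ it will be shown by induction that

$$-M_k\preceq E_k\preceq M_k,\qquad \operatorname{tr}M_k\le1.01\,\delta,\qquad \sigma_k\le2^{-k}\varepsilon .$$

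Suppose these hold up to $k$. By (1) and (2), $|d_k|\le1.02\,\sigma_k$ and $\sigma_{k+1}\le\sigma_k/2$. The matrix inequality at $k+1$ follows from (3) and (4). Moreover

$$\operatorname{tr}M_{k+1}=(1+2\mu_k)(\operatorname{tr}M_k-\mu_k)+nC\sigma_k\le\operatorname{tr}M_k-0.97\mu_k+nC\sigma_k .$$

If $2nC\varepsilon\le\delta/100$, this completes the induction and gives

$$\sum_k\mu_k\le1.05\,\delta .\tag{5}$$

Now fix $k$ with $x_{k+1}\ne0$ and omit the index. Put $q=\Pi Ed$ and $x'=\iota\rho d-q$, so that $x_{k+1}=x'+O(\sigma_k^2)$. Since $\Pi$ is an orthogonal projection, $|q|^2=q^TEd$. Substituting $q=\iota\rho d-x'$ and using $\iota^2=\iota$ gives

$$|x'|^2=2\iota\rho\,d^Tx'-x'^TEd=(2\iota-1)\rho\,d^Tx'-(Px')^TEd .$$

By (4) and $M_{k+1}\succeq PM_kP$,

$$|x'|^2\le|d_k|\big(\mu_k|x'|+\sqrt{\mu_k}\,|x'|_{M_{k+1}}\big).\tag{6}$$

Inequality (4) also implies $|\Pi Ed|_M\le\|M\|\,|d|_M$. Equation (1) at iteration $k+1$ therefore gives

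$$|x'|_{M_{k+1}}\le(1+\|M_{k+1}\|)\sqrt{\mu_{k+1}}\,|d_{k+1}|+O(\sigma_k^2).$$

Insert this in (6) and divide by $\sigma_k^2$. The result is

$$r_k^2\le1.1\big(\mu_k+\sqrt{\mu_k\mu_{k+1}}\big)r_k+O(\sigma_k),$$

and hence

$$r_k\le1.1\big(\mu_k+\sqrt{\mu_k\mu_{k+1}}\big)+O(\sqrt{\sigma_k}).$$

By (5), $\sum r_k\le2.31\,\delta+O(\sqrt\varepsilon)$, which is at most $3\delta$ for small $\varepsilon$.

Let $R_j=\sum_{i\ge j}r_i$. The inequality of the means gives

$$|x_k|\le|x_j|\Big(\frac{R_j}{k-j}\Big)^{k-j},\qquad k>j.$$

The case $j=0$ is the stated bound. For each $j$ it follows that $\limsup k|x_k|^{1/k}\le R_j$, and $R_j\to0$. ∎

### 2.3 A lower bound when the line search is exact.

Consider the model iteration with exact line searches in two variables, with $T$ the first coordinate axis. As in Powell's (1986) study of unconstrained unit steps, it is convenient to use angles. Put

$$e(\theta)=(\cos\theta,\sin\theta)^T,\qquad \nu(\theta)=(-\sin\theta,\cos\theta)^T .$$

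Since $E_kd_{k-1}=0$, one can write

$$d_k=D_ke(\theta_k),\qquad E_k=\lambda_k\nu(\theta_{k-1})\nu(\theta_{k-1})^T,\qquad \Delta_k=\theta_k-\theta_{k-1},$$

where $D_k$ may have either sign. Then

$$\rho_k=\lambda_k\sin^2\Delta_k,\qquad \Pi E_kd_k=-D_k\lambda_k\sin\Delta_k\,(\sin\theta_{k-1},0)^T .$$

Using $\sin\theta_{k-1}=\sin\theta_k\cos\Delta_k-\cos\theta_k\sin\Delta_k$, equations (2) and (3) become

$$x_{k+1}=D_k\lambda_k\sin\theta_k\sin\Delta_k\;e(\Delta_k),\tag{7}$$

$$\lambda_{k+1}=\lambda_k\cos^2\Delta_k\Big(1-\frac{\beta\rho_k}{1+\rho_k}\Big).\tag{8}$$

The matrix $I+\Pi E_{k+1}$ maps

$$e(\Delta_k)+\lambda_{k+1}\sin\theta_k\sin\Delta_k\;e(\theta_k)\tag{9}$$

to $(1+\lambda_{k+1}\sin^2\theta_k)\,e(\Delta_k)$. By (1), $d_{k+1}$ is therefore parallel to (9).

For small $\lambda_k$ the angles thus nearly obey $\theta_{k+1}=\theta_k-\theta_{k-1}$. Every solution of this recurrence repeats after six steps, however small its amplitude. The next lemma shows that the pattern persists.

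**Lemma 2.**
Let $(\omega_k)_{k\ge-1}$ be the periodic sequence $1,2,1,-1,-2,-1,\dots$, or a shift of it. Let $0<h\le1/3$, $0<\lambda_0\le1/100$, and $|\theta_j-h\omega_j|\le h/50$ for $j=-1,0$. Take $E_0=\lambda_0\nu(\theta_{-1})\nu(\theta_{-1})^T$, and let $x_0$ be a nonzero multiple of $(I+\Pi E_0)e(\theta_0)$.

Then no iterate of the above iteration lies in $T$, and for all $k\ge0$

$$|\theta_k-h\omega_k|\le\frac h{10},\qquad r_k\ge\tfrac34\lambda_0h^2\big(1-\tfrac92h^2\big)^k .$$

**Proof.**
Choose $\theta_{k+1}$ modulo $\pi$ as close as possible to $\Delta_k$, and put $\eta_k=\theta_{k+1}-\Delta_k$. The sequence $\omega_k$ satisfies $\omega_{k+1}=\omega_k-\omega_{k-1}$. The response of this recurrence to a unit impulse is $1,1,0,-1,-1,0,\dots$. Hence

$$\max\big(|\theta_k-h\omega_k|,\ |\Delta_k-h\omega_{k+1}|\big)\le\frac h{25}+\sum_{j<k}|\eta_j| .\tag{10}$$

Suppose that $\sum_{j<k}|\eta_j|\le0.03h$. For $j\le k$, the angles $\theta_{j-1},\theta_j,\Delta_j$ then have moduli in $[0.9h,2.1h]$, and their sines have moduli at least $0.88h$. Two consecutive $\omega$'s never both have modulus 2, so $|\theta_{j-1}\theta_j|\le2.31h^2$. By (8),

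$$0<\lambda_j\big(1-\tfrac92h^2\big)\le\lambda_{j+1}\le\lambda_j-\lambda_j\sin^2\Delta_j .\tag{11}$$

In particular $x_{j+1}\ne0$ by (7). Since $\theta_j-\Delta_j=\theta_{j-1}$, expression (9) gives

$$|\eta_j|\le|\tan\eta_j|\le\frac{\lambda_j|\sin\theta_{j-1}\sin\theta_j\sin\Delta_j|}{0.99}\le3h\lambda_j\sin^2\Delta_j\le3h(\lambda_j-\lambda_{j+1}).$$

Thus $\sum_{j\le k}|\eta_j|\le3h\lambda_0\le0.03h$. By induction these estimates hold for every $k$, and (10) gives the bound on the angles.

By (1), the normal component of $x_k$ is $-D_k\sin\theta_k\neq0$, and $|x_k|\le1.01|D_k|$. Equation (7) now gives $r_k\ge\lambda_k(0.88h)^2/1.01\ge\frac34\lambda_kh^2$. The result follows from (11). ∎

This planar run is present, in the limit, in every constrained problem with $m<n$.

**Theorem 2.**
Assume (i)–(iv) and $1\le m<n$. Let $0<\delta\le1/100$ and $N\ge1$. There is a matrix $B_0$ with $\|E_0\|_1=\delta$, and there are points $x_0\ne0$ arbitrarily close to the solution, such that the run with exact line searches satisfies

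$$r_k\ge\frac{\delta}{25N},\qquad k=0,\dots,N-1 .$$

**Proof.**
Let $V$ be spanned by a unit vector in $T$ and a unit vector in $T^\perp$. This plane is invariant under $\Pi$. If $x_0$ and the range of $E_0$ lie in $V$, the model iteration stays in $V$ and is the planar iteration above.

Apply Lemma 2 with $\lambda_0=\delta$ and $h^2=1/(9N)$. For $k<N$ one has $(1-\frac92h^2)^k\ge\frac12$. The resulting model run $(x_k^*,E_k^*)$ therefore has $r_k^*\ge\delta/(24N)$ for $k<N$.

Start the actual algorithm from $(\sigma x_0^*,I+E_0^*)$. The model iteration commutes with scaling of $x$ and is continuous wherever $x\ne0$. Lemma 1 and induction on $k\le N$ show that $x_k/\sigma\to x_k^*$ and $E_k\to E_k^*$ as $\sigma\to0$. The assertion follows for all small $\sigma>0$. ∎

**Corollary.**
Assume (i)–(iv), $1\le m<n$ and $0<\delta\le1/100$, and use exact line searches. For every sufficiently small $\varepsilon>0$ and all $k\ge1$,

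$$\Big(\frac{\delta}{25k}\Big)^k\ \le\ \sup_{0<|x_0|\le\varepsilon,\ \|E_0\|_1\le\delta}\ \frac{|x_k|}{|x_0|}\ \le\ \Big(\frac{3\delta}{k}\Big)^k .$$

The radius $\varepsilon$ depends on $\delta$ and on the problem, including $c$. The constants 25 and 3 are absolute.

## 3. DISCUSSION OF INDIVIDUAL RUNS

The start in Theorem 2 depends on $N$. It remains to see how slow one infinite run can be. The first result applies in particular to the example in the appendix of Glad (1975), where $\frac12|x|^2$ is minimized on a line in the plane.

**Theorem 3.**
Let $n=2$ and $m=1$, let $f$ be quadratic and $g$ affine, and assume (i)–(iii).

(a) With unit steps, $x_3=\bar x$ for every start.

(b) With exact line searches, for almost every start no iterate is feasible.

(c) For each $\gamma>0$ there is an open set of starts, with $(\bar x,G)$ in its closure, from which the run with exact line searches converges to $\bar x$ and satisfies $|x_k-\bar x|\ge\exp(-\gamma k^2)$ for all large $k$. These runs have R-order one.

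**Proof.**
Use the coordinates of section 2.

(a) By (1) and (2), $x_k$ and $d_k$ lie on the line $T$ for $k\ge1$. If the run has not stopped, $E_2d_1=0$ implies $E_2d_2=0$, and so $x_3=0$.

(b) As long as the earlier iterates are infeasible, $g(x_k)$ is a rational function of $(x_0,B_0)$. By Lemma 2 it is not identically zero, so it vanishes only on a null set. Take the union over $k$.

(c) Choose $h\le1/3$ with $\frac12\log(1-\frac92h^2)>-\gamma$. Take a start from Lemma 2 with $\theta_{-1}=h$, $\theta_0=2h$ and $\lambda_0\le1/200$. The proof of that lemma gives $|\theta_1-h|\le3h\lambda_0<h/50$.

After one iteration from any nearby start, $E_1$ has the form $\lambda_1\nu(\theta_0)\nu(\theta_0)^T$, and $\lambda_1,\theta_0,\theta_1$ depend continuously on the start. Lemma 2, with $\omega$ shifted, therefore applies from iteration 1 throughout a neighbourhood of the chosen start. These runs converge by (7), and multiplying the lower bounds for $r_k$ gives

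$$\liminf k^{-2}\log|x_k|\ge\tfrac12\log\big(1-\tfrac92h^2\big)>-\gamma .$$

Both $\lambda_0$ and $|x_0|$ can be arbitrarily small. The union of the neighbourhoods is the required set. ∎

For a fixed $h$, the runs of Lemma 2 are eventually much faster than $(1/k)^k$. To get a slower run, the six-cycle has to be entered repeatedly with smaller and smaller $h$. A third variable provides a way out of each cycle. Write $t$ for the third coordinate of $x\in\mathbb R^3$, and $e_1,e_2,e_3$ for the coordinate vectors.

**Lemma 3.**
Consider the model iteration in $\mathbb R^3$ with $T=\{t=0\}$, the DFP formula and exact line searches. Fix $0<p\le\lambda<1/100$. There is a $\kappa>0$, and for each large $N$ there is a start $(x_*,I+E_*)$, such that

(a) $x_*\to-e_1$ and $E_*\to\operatorname{diag}(0,-p,\lambda)$ as $N\to\infty$;

(b) $|x_k|$ and $\|E_k\|$ are nonincreasing, and $|x_N|\ge(\kappa/N)^N$;

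(c) the first iterate equal to $0$ is $x_{N+3}$, the last step lies in $T$, and $E_{N+3}=\lambda'e_3e_3^T$ with $\lambda'>0$.

**Proof.**
See the appendix.

These finite runs will be joined by small smooth changes of the problem. Liu, Li and Wen (2026) and Xu and Hu (2026) also realize quasi-Newton trajectories by local corrections to a quadratic, and the latter use a change of gradient to restart a run that would otherwise terminate. Here the constraint and the Hessian must be moved as well.

**Theorem 4.**
Let $n=3$ and $m=1$, let $f$ be quadratic and $g$ affine, and assume (i)–(iii). Let $\gamma_k>0$ be any sequence tending to zero, and let $\varepsilon>0$.

There are $C^\infty$ functions $\tilde f,\tilde g$, equal to $f,g$ outside the $\varepsilon$-ball about $\bar x$ and within $\varepsilon$ of them in the $C^2$ norm, and a start with the following properties. The run on $(\tilde f,\tilde g)$, with the same $c$, the DFP formula and exact line searches, satisfies $|x_k-\bar x|\le\varepsilon$ and $\|B_k-G\|\le\varepsilon$ for all $k$. It converges to a point $\tilde x$ at which (i)–(iv) hold, and

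$$|x_k-\tilde x|\ge\Big(\frac{\gamma_k}{k}\Big)^k\quad\text{for infinitely many }k .$$

For small $\varepsilon$, Theorem 1 applies to a tail of this run. Its conclusion $k|x_k-\tilde x|^{1/k}\to0$ therefore cannot be supplemented by any rate.

**Proof.**

*Preparations.* Write $F=\Phi+vg$, where $\Phi=F(\cdot,\bar u)$ and $v=u-\bar u$. It suffices to construct $\Phi$ and $g$, since $f=\Phi-\bar ug-\frac c2g^2$. For a given $\Phi$, multiplying $g$ by a nonzero constant changes neither $x_k$ nor $B_k$. One may thus begin with $\Phi=\frac12|x|^2$ and $g=t$. The change of norm only requires multiplying $\gamma_k$ by a constant.

Fix $\eta<1/100$, small compared with $\varepsilon$. All changes of $\Phi$ and $g$ will be supported in $|x|<\eta$, with total $C^2$ norm below $\eta$. All iterates will satisfy $|x_k|<\eta$ and $\|B_k-I\|<3\eta$. The multipliers

$$v_{k+1}=\frac{g-AB_k^{-1}\nabla\Phi}{AB_k^{-1}A^T}$$

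then have modulus at most 1, so $\Phi+v_{k+1}g$ is strictly convex on $\mathbb R^3$. An exact line search is therefore characterized by orthogonality of the new gradient to the step.

Call a problem together with a finite run a *stage* if these bounds hold and

1. the run stops at a point $x_K$ different from all earlier iterates, and its last step is parallel to $T=\{t=0\}$;
2. near $x_K$, the function $\Phi$ is quadratic with Hessian $H$, and $g-t$ is constant;
3. $B_K-H$ is a positive multiple of $e_3e_3^T$, and $B_K\prec(1+\eta)H$.

Lemma 3, with $p=\lambda<\eta$ and the starting point scaled down, gives a first stage. It will now be shown that any stage can be extended by a slow run.

*Restarting the run.* For this step only, make an affine change of variables whose linear part preserves $T$, and rescale $g$, so that

$$x_K=0,\qquad H=I,\qquad B_K=\operatorname{diag}(1,1,1+\lambda),\quad 0<\lambda<\eta,$$

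with $g=t$ near $0$ and the last step parallel to $e_2$. Note that $\nabla\Phi(0)$ is parallel to $e_3$.

Let $\chi$ be a smooth function equal to 1 near $0$. Take its support in a small ball in which property 2 holds and which contains no earlier iterate. Replace $\Phi$ and $g$ by

$$\Phi+\chi(x)\big(\alpha e_1^Tx+\tfrac12x^T(H'-I)x\big),\qquad g+\alpha'\chi(x),\tag{12}$$

where $\alpha>0$, $\alpha'$ and $H'$ are to be chosen.

Nothing changes at $x_0,\dots,x_{K-1}$. The gradient at $0$ changes by $\alpha e_1$, which is orthogonal to the last step. Hence the iterates up to $x_K=0$ remain the same. The last vector $y$ changes by $\alpha e_1$. The new matrix $B_K'$ thus depends only on $\alpha$, and tends to $B_K$ as $\alpha\to0$.

Take $(x_*,E_*)$ from Lemma 3 with parameters $p,\lambda,N$. Let

$$I+E_*=U_*^TU_*,\qquad B_K'=U^TU$$

be Cholesky factorizations. The upper triangular factors preserve $T$. Put $L=U_*^{-1}QU$, where $Q$ is a rotation about $e_3$. Then $L$ preserves $T$, and $L^T(I+E_*)L=B_K'$.

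The matrices $U^T$ and $U_*^{-T}$ act invertibly on $\mathbb R^3$ modulo $e_3$. One can therefore choose $Q$ and $\sigma>0$ so that

$$\sigma L^Tx_*-\alpha e_1\ \text{ is parallel to } e_3 .$$

Finally put

$$H'=L^TL,\qquad \hat x=-\sigma L^{-1}x_*,\qquad \alpha'=-e_3^T\hat x .$$

Where $\chi=1$, problem (12) is a quadratic program. Its solution is $\hat x$, because $\hat x$ is feasible and $H'\hat x+\alpha e_1$ is parallel to $e_3$. In the variable $L(x-\hat x)$ its Hessian is $I$, the current point is $\sigma x_*$, and the current matrix is $I+E_*$. The run therefore continues as a scaled copy of the run in Lemma 3, provided it stays where $\chi=1$.

*Choice of the parameters.* If $p$ and $\alpha$ are small and $N$ is large, then $U$ and $U_*$ are close to $B_K^{1/2}$, which commutes with $Q$. Hence $L$ is close to $Q$, $H'$ is close to $I$, and $\sigma/\alpha$ is close to 1. By Lemma 3(b), all the new iterates lie within $4\alpha$ of $0$.

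One can thus fix $p$ and $\alpha$ so that, for all large $N$, the new iterates lie in a ball where $\chi=1$, and the change (12) is below a prescribed tolerance in a prescribed $C^j$ norm. For large $N$ one also has $\|E_*\|<\eta$, so the new matrices lie strictly between $(1-\eta)H'$ and $(1+\eta)H'$. By Lemma 3(c) the result is a new stage, ending at $\hat x$.

At the index $k=K+N$,

$$|x_k-\hat x|\ge\frac\alpha4\Big(\frac\kappa N\Big)^N .$$

Here $K$, $\alpha$ and $\kappa$ are fixed, and $k$ times the $k$th root of the right side tends to $\kappa>0$ as $N\to\infty$. Since $\gamma_k\to0$, a large $N$ gives

$$|x_k-\hat x|\ge2(\gamma_k/k)^k,\tag{13}$$

also in the coordinates used before this step.

*Passage to the limit.* Repeat the extension indefinitely. Make the $j$th change smaller than $2^{-j}$ in the $C^j$ norm, and keep the total within the $C^2$ bound. Let the radii of the balls decrease so fast that, after each occurrence of (13), all later displacements of the end point sum to less than $(\gamma_k/k)^k$.

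The functions converge with all their derivatives. The values and gradients at any given iterate are changed only finitely often, so the constructed sequence is the run of the limit problem. It converges to the limit $\tilde x$ of the end points.

By continuity, $\tilde x$ is feasible and stationary, with a multiplier $v$ of modulus at most 1. There $\nabla g$ is within $\eta$ of $e_3$ and $F_{xx}$ is within $2\eta$ of $I$, so (i)–(iv) hold. The lower bound follows from (13). ∎

## 4. CONCLUSIONS

Under the standard local assumptions, Glad's superlinear convergence theorem can be sharpened to the bound $(3\delta/k)^k$, both for unit steps and for exact line searches. With exact line searches and $1\le m<n$, only the constant can be improved, whatever the problem. For individual DFP runs the bound $(o(1)/k)^k$ is best possible, even for $C^\infty$ problems in three variables.

The lower bounds concern exact line searches. It is not claimed that Theorem 1 is sharp for unit steps, or that the lower bounds apply to the safeguarded programs tested by Glad. Theorem 3 does give a reason for trying $a=1$ first that goes beyond saving function evaluations: minimizing more accurately along the line can turn a three-step process into an infinite one of R-order one.

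## 5. REFERENCES

Boggs, P.T., Tolle, J.W. and Wang, P. (1982)
On the Local Convergence of Quasi-Newton Methods for Constrained Optimization. SIAM J. Control Optim., vol. 20, pp 161–171.

Broyden, C.G., Dennis, J.E. and Moré, J.J. (1973)
On the Local and Superlinear Convergence of Quasi-Newton Methods. J. Inst. Math. Appl., vol. 12, pp 223–245.

Burmeister, W. (1973)
Die Konvergenzordnung des Fletcher-Powell-Algorithmus. Z. Angew. Math. Mech., vol. 53, pp 693–699.

Byrd, R.H. (1985)
An Example of Irregular Convergence in Some Constrained Optimization Methods That Use the Projected Hessian. Math. Programming, vol. 32, pp 232–237.

Fletcher, R. and Powell, M.J.D. (1963)
A Rapidly Convergent Descent Method for Minimization. Comput. J., vol. 6, pp 163–168.

Fontecilla, R., Steihaug, T. and Tapia, R.A. (1987)
A Convergence Theory for a Class of Quasi-Newton Methods for Constrained Optimization. SIAM J. Numer. Anal., vol. 24, pp 1133–1151.

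Glad, T. (1975)
Algorithms for Nonlinear Minimization with Equality and Inequality Constraints Based on Lagrange Multipliers. Report 7503, Department of Automatic Control, Lund Institute of Technology.

Glad, S.T. (1979)
Properties of Updating Methods for the Multipliers in Augmented Lagrangians. J. Optim. Theory Appl., vol. 28, pp 135–156.

Han, S.-P. (1977)
Dual Variable Metric Algorithms for Constrained Optimization. SIAM J. Control Optim., vol. 15, pp 546–565.

Jin, Q., Jiang, R. and Mokhtari, A. (2026)
Non-asymptotic Global Convergence Rates of BFGS with Exact Line Search. Math. Programming, vol. 219, pp 667–704.

Jin, Q. and Mokhtari, A. (2023)
Non-asymptotic Superlinear Convergence of Standard Quasi-Newton Methods. Math. Programming, vol. 200, pp 425–473.

Liu, B., Li, C. and Wen, Z. (2026)
The Minimum Q-Order of BFGS with Exact Line Search Is One. arXiv:2609.00596.

Powell, M.J.D. (1986)
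How Bad Are the BFGS and DFP Methods When the Objective Function Is Quadratic? Math. Programming, vol. 34, pp 34–47.

Rodomanov, A. and Nesterov, Y. (2021)
New Results on Superlinear Convergence of Classical Quasi-Newton Methods. J. Optim. Theory Appl., vol. 188, pp 744–769.

Rodomanov, A. and Nesterov, Y. (2022)
Rates of Superlinear Convergence for Classical Quasi-Newton Methods. Math. Programming, vol. 194, pp 159–190.

Tapia, R.A. (1977)
Diagonalized Multiplier Methods and Quasi-Newton Methods for Constrained Optimization. J. Optim. Theory Appl., vol. 22, pp 135–194.

Xu, J. and Hu, J. (2026)
A Counterexample to a Three-Step Convergence Bound for BFGS with Exact Line Search. arXiv:2611.02719.

Yuan, Y. (1984)
On the Least Q-Order of Convergence of Variable Metric Algorithms. IMA J. Numer. Anal., vol. 4, pp 233–239.

Yuan, Y. (1985)
An Only 2-Step Q-Superlinear Convergence Example for Some Algorithms That Use Reduced Hessian Approximations. Math. Programming, vol. 32, pp 224–231.

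## 6. APPENDIX

**Proof of Lemma 3.**
The run will follow a six-cycle close to the plane of $e_1$ and $e_3$, while a small component along $e_2$ grows. That component is adjusted so that the step length at iteration $N$ is exactly one. Constants in $O(\cdot)$, and in two-sided estimates $\asymp$, depend only on $p$ and $\lambda$.

*Coordinates.* Write $d_k=D_k(1,z_k)$ with $z_k=(\zeta_k,\tau_k)$. The matrix $E_k$ annihilates $(1,z_{k-1})$, so

$$E_k=\begin{pmatrix}z_{k-1}^T\Lambda_kz_{k-1}&-z_{k-1}^T\Lambda_k\\-\Lambda_kz_{k-1}&\Lambda_k\end{pmatrix},\qquad \Lambda_k=\begin{pmatrix}-p_k&q_k\\q_k&\lambda_k\end{pmatrix}.$$

Put $w=z_k-z_{k-1}$, $b=(b_1,b_2)=\Lambda_kw$ and $\Delta=\tau_k-\tau_{k-1}$. Then $E_kd_k=D_k(-z_{k-1}^Tb,\,b)$. Equations (2) and (3) give

$$\rho_k=\frac{w^Tb}{1+|z_k|^2},\qquad x_{k+1}=D_k\big(z_{k-1}^Tb+\rho_k,\ -b_1+\rho_k\zeta_k,\ \rho_k\tau_k\big),\tag{14}$$

$$\Lambda_{k+1}=\Lambda_k-\frac{bz_k^T+z_kb^T-\rho_kz_kz_k^T}{1+|z_k|^2}.\tag{15}$$

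For small $h>0$ and $0\le\varphi\le h^{5/2}$, start with

$$z_{-1}=(0,h),\quad z_0=(\varphi,2h),\quad \Lambda_0=\operatorname{diag}(-p,\lambda),\quad x_0=-(I+\Pi E_0)(1,z_0).$$

Property (a) holds as $h\to0$. Since $E_{k+1}=P_kE_kP_k$, the norms $\|E_k\|$ do not increase. They stay below $1/50$, so (1) and (2) show that $|x_k|$ does not increase either.

*One iteration.* Let $\omega_{-1}=1,\ \omega_0=2,\dots$ be as in Lemma 2. Call the index $k$ *regular* if

$$|\tau_j-h\omega_j|\le h/4\quad(j=k-1,k),$$

$$|p_k-p|\le p/2,\qquad|\lambda_k-\lambda|\le\lambda/2,$$

$$|\zeta_{k-1}|\le h|\zeta_k|,\qquad|q_k|\le h|\zeta_k| .$$

The index $0$ is regular. At a regular index, $|\tau_k|\asymp|\Delta|\asymp h$ and

$$b_1=-p_k\zeta_k(1+O(h)),\qquad b_2=\lambda_k\Delta(1+O(\zeta_k^2)),\tag{16}$$

$$w^Tb=\lambda_k\Delta^2-p_k\zeta_k^2(1+O(h)).\tag{17}$$

Suppose also that $|\zeta_k|\le h^{5/2}$. Then $\rho_k=\lambda_k\Delta^2(1+O(h^2))$, and (14) becomes

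$$x_{k+1}=D_k\lambda_k\Delta\tau_k(1+O(h^2))\,(1,X,Y),\tag{18}$$

where

$$X=\frac{p_k\zeta_k}{\lambda_k\Delta\tau_k}(1+O(h)),\qquad Y=\Delta+O(h^3).$$

By (15),

$$\Lambda_{k+1}=\Lambda_k+O(h^2),\qquad q_{k+1}=O(h|\zeta_k|).\tag{19}$$

The first two rows of $E_{k+1}$ therefore have the form

$$\big(O(h^2),\ O(|\zeta_k|),\ O(h)\big),\qquad\big(O(|\zeta_k|),\ -p_{k+1},\ O(h|\zeta_k|)\big).$$

By (1), $d_{k+1}$ is parallel to $(I+\Pi E_{k+1})^{-1}(1,X,Y)$. This vector is bounded, and its third component is $Y$. The two displayed rows show that it equals

$$\Big(1+O(h^2),\ \frac{X}{1-p_{k+1}}+O(|\zeta_k|),\ Y\Big).$$

Consequently

$$\tau_{k+1}=\tau_k-\tau_{k-1}+O(h^3),\qquad|\zeta_{k+1}|\asymp h^{-2}|\zeta_k| .\tag{20}$$

For small $h$, (19) and (20) give the last line of the regularity conditions at $k+1$.

*The first $N$ iterations.* Put $h^2=\kappa_1/N$. Over $N$ iterations, the errors in the recurrence for $\tau_k$ accumulate to at most $O(Nh^3)=O(\kappa_1h)$, as in (10). The changes of $\Lambda_k$ sum to $O(\kappa_1)$. Fix $\kappa_1>0$ small enough. Then, for large $N$, all the indices $0,\dots,N$ are regular provided that

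$$|\zeta_k|\le h^{5/2},\qquad k=0,\dots,N-1 .\tag{21}$$

In that case (18) gives $r_k\asymp h^2$ for $k<N$. This proves the lower bound in (b).

*Choice of $\varphi$.* Near any $\varphi$ satisfying (21), the quantities up to index $N$ are defined and continuous in $\varphi$. The same argument, applied successively to $k=0,1,\dots$, shows that the set of such $\varphi$ is closed. It contains $0$, where all $\zeta_k$ vanish.

Let $[0,\varphi^*]$ be its component containing $0$. At $\varphi^*$ one of the inequalities (21) is an equality, and by (20) it is the last one. Thus $|\zeta_N|\asymp h^{1/2}$ there.

By (17), $\rho_N$ is positive at $\varphi=0$ and negative at $\varphi=\varphi^*$. Choose $\varphi$ between them with $\rho_N=0$. With $\Delta=\tau_N-\tau_{N-1}$,

$$p_N\zeta_N^2=\lambda_N\Delta^2(1+O(h)),\qquad|\zeta_N|\asymp h .\tag{22}$$

*The last two iterations.* By (14), (16) and (22), $x_{N+1}$ is a nonzero multiple of $(\xi,1,0)$, where

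$$\xi=\frac{z_{N-1}^Tb}{-b_1}=\frac{\zeta_N\tau_{N-1}}{\Delta}+O(h^2).$$

All later iterates and directions therefore lie in $T$. By (15), $\Lambda_{N+1}=\Lambda_N+O(h^2)$. The restriction of $\Pi E_{N+1}$ to $T$ is thus

$$S=\begin{pmatrix}O(h^2)&p_N\zeta_N+O(h^3)\\p_N\zeta_N+O(h^3)&-p_N+O(h^2)\end{pmatrix}.$$

If $(\xi,1)$ were an eigenvector of $S$, one would have $\zeta_N+\xi=O(h^3)$. But $\zeta_N+\xi=\zeta_N\tau_N/\Delta+O(h^2)$, whose modulus is $\asymp h$. Hence neither $x_{N+1}$ nor $d_{N+1}=-(I+S)^{-1}x_{N+1}$ is an eigenvector. It follows that

$$x_{N+2}=-Sd_{N+1}+\rho_{N+1}d_{N+1}$$

is nonzero and orthogonal to $d_{N+1}$.

Since $E_{N+2}$ is symmetric and annihilates $d_{N+1}$, the line $T\cap d_{N+1}^\perp$ is invariant under $\Pi E_{N+2}$. Therefore $d_{N+2}$ lies on this line, and (2) gives $x_{N+3}=0$.

Finally, $P_{N+1}P_{N+2}=e_3e_3^T$. Thus $E_{N+3}=\lambda_{N+1}e_3e_3^T$, where $\lambda_{N+1}=\lambda_N+O(h^2)>0$. This proves (c). ∎
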